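\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}
\setlength{\parindent}{0in}
\parskip 7.2pt

\title[Two-subspace projections with nearly optimal pairs]
{Two-subspace Projection Method with Nearly Optimal Pairs of Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The two-subspace Kaczmarz method of Needell and Ward solves a linear system by
projecting onto two uniformly chosen equations at a time. Its known convergence
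bounds gain from coherence only if every two rows are correlated. We introduce a
distribution on pairs of rows, determined by the angles between them, which uses
coherence at all scales. On every system with $m$ rows, its convergence rate is
within a factor $\log_2 m$ of the best rate of any distribution that uses the rows
equally often. The comparison holds in the semidefinite order, where the factor
$\log_2 m$ is exactly optimal. When $m$ is polynomial in the number of unknowns, a
distribution with factor $O(\log m)$ can be built in nearly linear time. The gain
over the true rate of uniform pairs can be of order $m/\log^2 m$, and the gain over
volume sampling is unbounded. We also give a bound for noisy systems.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $Ax=b$ be a consistent system, where $A\in\C^{m\times n}$ has full rank and
$m>n\ge2$. We write the equations as $a_r^*x=b_r$ and take $A$ to be
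\emph{standardized}, so that $\|a_r\|=1$ for all $r$. The norm $\|\cdot\|$ is
Euclidean, and $\sigma_1\ge\dots\ge\sigma_n$ are the singular values of $A$. The
randomized Kaczmarz method projects the current estimate onto the hyperplane of one
random equation, at a cost of $O(n)$ operations. Strohmer and Vershynin~\cite{SV}
proved that its iterates satisfy
$$
\E\|x-x_k\|^2\le\Big(1-\frac1R\Big)^k\|x-x_0\|^2,
\qquad R=\frac{\|A\|_F^2}{\sigma_n^2}=\frac m{\sigma_n^2}.
$$

\subsection{Coherent systems}

Correlated rows make $R$ large. The correlations are commonly summarized by
$$
\delta=\min_{r\ne s}|a_r^*a_s|,\qquad \Delta=\max_{r\ne s}|a_r^*a_s|.
$$
We assume that repeated equations have been removed, so that $\Delta<1$. Needell and
Ward~\cite{NW} proposed to project onto two equations at once. We state their method
for an arbitrary \emph{pair law} $v$, meaning a probability distribution $(v_{rs})$
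on ordered pairs of distinct rows. Their choice is the uniform law $u$.

\begin{algo}[Two-subspace Kaczmarz with pair law $v$]\label{alg:two}
Start from $x_0$. For $k=1,2,\dots$, draw $(r,s)$ from $v$ independently of the past,
and let $x_k$ be the orthogonal projection of $x_{k-1}$ onto
$\{y: a_r^*y=b_r,\ a_s^*y=b_s\}$.
\end{algo}

A step again costs $O(n)$ operations. The main theorem of~\cite{NW} states that, for
$v=u$, each step multiplies the expected squared error by at most
\begin{equation}\label{eq:NW}
\Big(1-\frac1R\Big)^2-\frac DR,\qquad
D=\min\Big\{\frac{\delta^2(1-\delta)}{1+\delta},\frac{\Delta^2(1-\Delta)}{1+\Delta}\Big\}.
\end{equation}
Wu~\cite{Wu} extended the method to least squares problems. He, Wang and
Dong~\cite[Theorem 3.1]{HWD} removed $\Delta$ from the bound and obtained the factor
\begin{equation}\label{eq:HWD}
\Big(1-\frac1R\Big)\Big(1-\frac{m}{(m-1)(1-\delta^2)R}\Big).
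\end{equation}
Another law that has been analyzed is \emph{volume sampling}, in which $v_{rs}$ is
proportional to
$$
d_{rs}^2=1-|a_r^*a_s|^2 .
$$
Building on work of Rodomanov and Kropotov~\cite{RK}, Xiang, Xie and
Zhang~\cite[Theorem 3.1]{XXZ} proved for it the factor
\begin{equation}\label{eq:vol}
1-\frac{\sigma_n^2}{\sigma_2^2+\dots+\sigma_n^2}.
\end{equation}

The bounds \eqref{eq:HWD} and \eqref{eq:vol} beat the rate $1/R$ by a large factor
only when the rows concentrate near a single line. Often they form many clusters
instead. This happens in nonuniform sampling of bandlimited functions, the motivating
application of~\cite{NW}, where nearby samples are highly correlated and distant ones
are nearly orthogonal. We will see that a sharper analysis of uniform or volume
sampling cannot remove the difficulty. The pairs have to be chosen differently.

Let $P_{rs}$ be the orthogonal projector onto the span of $a_r$ and $a_s$, and put
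$$
P(v)=\sum_{r\ne s}v_{rs}P_{rs},\qquad \gamma(v)=\lmin(P(v)).
$$
The errors $e_k=x-x_k$ obey $e_k=(I-P_{rs})e_{k-1}$. Hence $\E e_k=(I-P(v))^ke_0$,
and the conditional mean of $\|e_k\|^2$ is $e_{k-1}^*(I-P(v))e_{k-1}$. As in Gower
and Richt\'arik~\cite{GR}, it follows that
\begin{equation}\label{eq:GR}
(1-\gamma(v))^{2k}\le\max_{x_0\ne x}\frac{\E\|x-x_k\|^2}{\|x-x_0\|^2}\le(1-\gamma(v))^k,
\end{equation}
with equality on the right for $k=1$. We therefore call $\gamma(v)$ the \emph{rate}
of $v$. Every valid factor for uniform pairs, including \eqref{eq:NW} and
\eqref{eq:HWD}, is at least $1-\gamma(u)$.

The \emph{frequency} of row $r$ under $v$ is $f_r(v)=\frac12\sum_s(v_{rs}+v_{sr})$.
Call $v$ \emph{balanced} if all frequencies equal $1/m$. The uniform law is balanced.
So is a random edge of any regular graph on the rows, and so is a uniform row with a
uniform partner from its own cluster. Our benchmark is
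$$
\gamma^*=\max\{\gamma(v): v\text{ balanced}\}\ \ge\ \gamma(u).
$$
Optimal sampling probabilities can be found by semidefinite programming~\cite{DSP,GR},
but this program has about $m^2$ variables and is harder than the linear system.
Pavings~\cite{NT} and clusterings~\cite{LMY} have been used to form well-conditioned
blocks of rows. We know of no comparison of those blocks with the best possible ones.

We propose the following law. Regard $z_r=a_ra_r^*/\sqrt2$ as points in the real
Euclidean space of Hermitian matrices, so that $\|z_r-z_s\|=d_{rs}$. Let $J$ be a
uniform row index, let $G$ be an independent standard Gaussian vector in this space,
and for $\beta>0$ set
\begin{equation}\label{eq:channel}
Y_\beta=z_J+\beta^{-1/2}G,\qquad \nu_\beta(r)=\Prob(J=r\mid Y_\beta).
\end{equation}
The \emph{localized law} is
\begin{equation}\label{eq:w}
w_{rs}=\frac{d_{rs}^2}{4\ln m}\int_0^\infty\E[\nu_\beta(r)\nu_\beta(s)]\,d\beta,
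\qquad r\ne s.
\end{equation}
It depends only on the numbers $|a_r^*a_s|$. The posterior $\nu_\beta$ is a random
cluster of rows which shrinks as $\beta$ grows, and $w$ performs volume sampling
inside such clusters at every scale. Our main result is that this one law competes
with all balanced laws, in all directions at once.

\begin{theorem}\label{thm:main}
Let $A$ be a full-rank standardized matrix with $m$ rows, no two of them parallel,
and let $Ax=b$. Then \eqref{eq:w} defines a pair law, and
\begin{equation}\label{eq:dom}
P(w)\succeq\frac{P(v)}{\log_2m}\qquad\text{for every balanced pair law }v.
\end{equation}
For every $\theta\in[0,1]$, the two-subspace Kaczmarz method with the law
$(1-\theta)u+\theta w$ satisfies
\begin{equation}\label{eq:main}
\E\|x-x_k\|^2\le
\Big(1-(1-\theta)\gamma(u)-\theta\,\frac{\gamma^*}{\log_2m}\Big)^k\|x-x_0\|^2 .
\end{equation}
If $m$ is a power of two, no way of assigning a pair law to each matrix achieves
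\eqref{eq:dom} with a smaller number in place of $\log_2m$.
\end{theorem}

The integral in \eqref{eq:w} need not be evaluated. In the next statement we count
exact arithmetic operations and draws of standard random variables.

\begin{theorem}\label{thm:fast}
Given $A$ and any $0<\tau\le\sqrt{1-\Delta^2}$, Algorithm~\ref{alg:table} below
lists a pair law $\widehat w$ in an expected number
$mn\log(2/\tau)(\log m)^{O(1)}$ of operations. With probability at least $1-1/m$,
both \eqref{eq:dom} and \eqref{eq:main} hold with $\widehat w$ in place of $w$ and
$C\ln^2m/\ln n$ in place of $\log_2m$. Here $C$ is an absolute constant.
\end{theorem}

\begin{remarks}
{\bfseries 1.} For $\theta=0$ the factor in \eqref{eq:main} is at most
\eqref{eq:NW} and \eqref{eq:HWD}. For $\theta=1/2$ one keeps half of the rate of
uniform pairs on every matrix, and on some matrices one multiplies it by a factor of
order $m/\log^2m$. On a bandlimited sampling problem the number of iterations drops
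from $\Omega(n^2)$ for uniform pairs, and $\Omega(n^4)$ for volume sampling, to
$O(n\log n)$. See Section~\ref{sec:examples}.

{\bfseries 2.} The loss of $1-\theta$ can be avoided by reading four rows per
iteration. Draw one pair from $u$ and one from $w$, and take the longer of the two
steps. The squared error falls by the squared step length, so the factor is at most
$1-\max\{\gamma(u),\gamma^*/\log_2m\}$.

{\bfseries 3.} If $m\le n^{O(1)}$, the loss in Theorem~\ref{thm:fast} has the optimal
order $\log m$. The list does not depend on $b$, and an alias table samples from it
in constant time. An iteration thus still uses two rows and $O(n)$ operations.
\end{remarks}

\subsection{Organization}
Section~\ref{sec:proofs} proves the convergence bounds in Theorems~\ref{thm:main}
and~\ref{thm:fast}. Section~\ref{sec:noise} treats noise. Section~\ref{sec:mods}
extends the comparison to unbalanced laws and to arbitrary sequences of pairs, and
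proves that the logarithm is optimal. Section~\ref{sec:examples} compares the laws on
examples, and Section~\ref{sec:discuss} discusses what remains open.

\section{Main Results}\label{sec:proofs}

Write $\Pi_r=a_ra_r^*$. Our starting point is that a two-row projection is a
difference quotient of one-row projections.

\begin{lemma}\label{lem:quot}
For $r\ne s$ we have $(\Pi_r-\Pi_s)^2=d_{rs}^2P_{rs}$. Hence
$\|P_{rs}e\|=\|\Pi_re-\Pi_se\|/d_{rs}$ for every $e\in\C^n$.
\end{lemma}

\begin{proof}
The Hermitian matrix $\Pi_r-\Pi_s$ vanishes on the orthogonal complement of the plane
spanned by $a_r$ and $a_s$. Its trace is zero, and its squared Frobenius norm is
$2-2|a_r^*a_s|^2=2d_{rs}^2$. Its eigenvalues on that plane are therefore $\pm d_{rs}$.
\end{proof}

We use one result from information theory. Let $z_1,\dots,z_m$ be distinct points of
a finite-dimensional real Euclidean space. Let $J$ have a law $\nu$ with entropy
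$H(\nu)=-\sum_r\nu(r)\ln\nu(r)$. Define $Y_\beta$ and $\nu_\beta$ by
\eqref{eq:channel}, and put
$$
\mmse(\beta)=\E\|z_J-\E[z_J\mid Y_\beta]\|^2 .
$$
Guo, Shamai and Verd\'u~\cite[Theorem 2]{GSV} proved that the mutual information
between $z_J$ and $Y_\beta$ has derivative $\frac12\mmse(\beta)$ in $\beta$. This
information tends to $0$ as $\beta\to0$ and to $H(\nu)$ as $\beta\to\infty$, so
\begin{equation}\label{eq:immse}
\int_0^\infty\mmse(\beta)\,d\beta=2H(\nu).
\end{equation}
The function $\mmse$ is nonincreasing, because a smaller $\beta$ is obtained by adding
independent noise. The posteriors $\nu_\beta$ are those of Eldan's stochastic
localization~\cite{El}, in the form described in~\cite{EM}.

\subsection{The localized law}

The right side of \eqref{eq:immse} does not depend on the positions of the points. We
apply the identity once to all $m$ rows and once to a single pair. The ratio of the
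two entropies is the factor $\log_2m$. For later use we allow a general prior and
approximate distances.

\begin{lemma}\label{lem:main}
Let $\nu$ be a probability vector with positive entries. Let $z_1,\dots,z_m$ be
Euclidean points with $d_{rs}\le\|z_r-z_s\|\le\alpha d_{rs}$ for all $r,s$. Then
\begin{equation}\label{eq:wgen}
w_{rs}=\frac{\|z_r-z_s\|^2}{4H(\nu)}\int_0^\infty\E[\nu_\beta(r)\nu_\beta(s)]\,d\beta,
\qquad r\ne s,
\end{equation}
is a pair law. For every $e\in\C^n$ there are numbers $\phi_1,\dots,\phi_m\ge0$ with
\begin{equation}\label{eq:haj}
\|P_{rs}e\|^2\le\frac{\phi_r+\phi_s}2\quad(r\ne s),\qquad
\sum_r\nu(r)\phi_r\le\alpha^2\,\frac{H(\nu)}{\ln2}\;e^*P(w)e .
\end{equation}
\end{lemma}

The first inequality in \eqref{eq:haj} is modeled on Haj\l asz's definition of a
gradient on a metric space~\cite{Ha}.

\begin{proof}
For any vectors $F_1,\dots,F_m$, the formula for the variance in terms of two
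independent copies gives
\begin{equation}\label{eq:var}
\sum_{r\ne s}\E[\nu_\beta(r)\nu_\beta(s)]\,\|F_r-F_s\|^2
=2\,\E\|F_J-\E[F_J\mid Y_\beta]\|^2 .
\end{equation}
Take $F_r=z_r$ and integrate over $\beta$. By \eqref{eq:immse} the result is
$4H(\nu)$, so the $w_{rs}$ sum to one.

Now take $F_r=\Pi_re$. Let $\widehat F_\beta(y)=\E[F_J\mid Y_\beta=y]$, and define
$$
\psi_r=\int_0^\infty\E\|F_r-\widehat F_\beta(z_r+\beta^{-1/2}G)\|^2\,d\beta .
$$
By Lemma~\ref{lem:quot}, $\|z_r-z_s\|^2\|P_{rs}e\|^2\ge\|F_r-F_s\|^2$. Together with
\eqref{eq:var} this gives
\begin{equation}\label{eq:energy}
e^*P(w)e\ge\frac1{2H(\nu)}\int_0^\infty\E\|F_J-\widehat F_\beta(Y_\beta)\|^2\,d\beta
=\frac1{2H(\nu)}\sum_r\nu(r)\psi_r .
\end{equation}

Fix $r\ne s$. Consider a second experiment, in which $J'$ is uniform on $\{r,s\}$ and
we observe $Y'_\beta=z_{J'}+\beta^{-1/2}G$. Put
$\lambda_\beta=\Prob(J'=r\mid Y'_\beta)$. The conditional variance of $z_{J'}$ is
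$\lambda_\beta(1-\lambda_\beta)\|z_r-z_s\|^2$, so \eqref{eq:immse} for this
experiment reads
$$
\int_0^\infty\E[\lambda_\beta(1-\lambda_\beta)]\,d\beta=\frac{2\ln2}{\|z_r-z_s\|^2}.
$$
The conditional variance of $F_{J'}$ is
$\lambda_\beta(1-\lambda_\beta)\|F_r-F_s\|^2$. No function of $Y'_\beta$, and in
particular not $\widehat F_\beta(Y'_\beta)$, estimates $F_{J'}$ better than the
conditional mean. Therefore
\begin{align*}
\frac{\psi_r+\psi_s}2
&=\int_0^\infty\E\|F_{J'}-\widehat F_\beta(Y'_\beta)\|^2\,d\beta\\
&\ge2\ln2\;\frac{\|F_r-F_s\|^2}{\|z_r-z_s\|^2}
\ \ge\ \frac{2\ln2}{\alpha^2}\,\|P_{rs}e\|^2 .
\end{align*}
This and \eqref{eq:energy} prove \eqref{eq:haj} with $\phi_r=\alpha^2\psi_r/(2\ln2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:main} with $\nu$ uniform, $z_r=\Pi_r/\sqrt2$ and $\alpha=1$. For
a balanced law $v$ and any $e$,
$$
e^*P(v)e\le\sum_{r\ne s}v_{rs}\frac{\phi_r+\phi_s}2=\frac1m\sum_r\phi_r
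\le(\log_2m)\,e^*P(w)e .
$$
This is \eqref{eq:dom}, and it implies $\gamma(w)\ge\gamma^*/\log_2m$. Since $\gamma$
is concave, \eqref{eq:main} follows from \eqref{eq:GR}. The last assertion is
Theorem~\ref{thm:sharp}(a) below.
\end{proof}

\subsection{A construction in nearly linear time}

We replace the soft clusters $\nu_\beta$ by the cells of random partitions. The
partitions come from rounding a short sketch of each row in such a way that the
rounding error is exactly Gaussian. This keeps \eqref{eq:immse} available. Set
$$
p=\lceil\log_9n\rceil,\qquad q=\Big\lceil\frac{12\ln m}p\Big\rceil,\qquad
\ell=pq,\qquad N=\lceil24\ln m\rceil .
$$
Then $9^p\le9n$, $q=O(\ln m/\ln n)$ and $12\ln m\le\ell=O(\ln m)$.

Let $g_1,g_1',\dots,g_\ell,g_\ell'\in\C^n$ have independent standard normal real and
imaginary parts in all entries. The \emph{sketch} of the rows is
\begin{equation}\label{eq:sketch}
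z_r=\frac2{\sqrt\ell}\big(\operatorname{Re}g_i^*\Pi_rg_i'\big)_{i=1}^\ell\in\R^\ell,
\qquad r=1,\dots,m .
\end{equation}
It costs $O(mn\ell)$ operations.

\begin{lemma}\label{lem:sketch}
For $r\ne s$ the points \eqref{eq:sketch} are almost surely distinct,
$\E\|z_r-z_s\|^2=16d_{rs}^2$, and $\Prob(\|z_r-z_s\|<d_{rs})\le m^{-6}$.
\end{lemma}

\begin{proof}
The nonzero eigenvalues of $\Pi_r-\Pi_s$ are $\pm d_{rs}$. By unitary invariance,
$\|z_r-z_s\|^2=4d_{rs}^2\ell^{-1}\sum_i\xi_i^2$, where the $\xi_i$ are independent
copies of the inner product $\xi$ of two independent standard Gaussian vectors in
$\R^4$. The first two claims follow, since $\E\xi^2=4$. Conditioning on one of the
two vectors gives
$$
\E\exp(-2\xi^2)=\E(1+4\chi_4^2)^{-1/2}\le\tfrac12(\E\chi_4^{-2})^{1/2}
=\tfrac1{2\sqrt2}\le\exp(-1).
$$
By Markov's inequality,
$\Prob(\sum_i\xi_i^2<\ell/4)\le\exp(\ell/2-\ell)\le m^{-6}$.
\end{proof}

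The next lemma uses ball carving~\cite{CCGGP}, which Andoni and Indyk~\cite{AI}
applied to hashing. The idea of randomizing the cell size to obtain a prescribed
error distribution comes from quantization; see for example~\cite{HL}.

\begin{lemma}\label{lem:round}
For every $\beta>0$ there is a random map $T:\R^\ell\to\R^\ell$ such that, for all
fixed $z$ and $z'$,
\begin{enumerate}
\item[(i)] $T(z)$ has the distribution of $z+\beta^{-1/2}G$;
\item[(ii)] $\Prob(T(z)\ne T(z'))\le\sqrt{q\beta}\,\|z-z'\|$;
\item[(iii)] evaluating $T$ at $m$ given points takes $m\,9^p(\log m)^{O(1)}$
operations in expectation.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct a map on $\R^p$ satisfying (i), (iii), and (ii) without the factor
$\sqrt q$. Applying independent copies to the $q$ blocks of $p$ coordinates then
proves the lemma, by a union bound and the Cauchy--Schwarz inequality.

Draw a radius $\varrho$ distributed as $\beta^{-1/2}\chi_{p+2}$. Independently, draw
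a Poisson process of unit intensity on $\R^p\times[0,\infty)$, whose last coordinate
we call time. Let $T(z)$ be the location of the earliest point in the ball
$B=B(z,\varrho)$. Given $\varrho$, it is uniform in $B$. The first $p$ coordinates of
a uniform point on the unit sphere of $\R^{p+2}$ are uniform in the unit ball of
$\R^p$. Hence $T(z)-z$ is distributed as the first $p$ coordinates of a centered
Gaussian vector in $\R^{p+2}$ with covariance $\beta^{-1}I$. This proves (i).

Let $B'=B(z',\varrho)$. If the earliest point of $B\cup B'$ lies in $B\cap B'$, then
$T(z)=T(z')$. Each line parallel to $z-z'$ meets $B\setminus B'$ in a set of length
at most $\|z-z'\|$. Writing $V_j$ for the volume of the unit ball of $\R^j$, we get
$$
\Prob(T(z)\ne T(z')\mid\varrho)
\le\frac{2\operatorname{vol}(B\setminus B')}{\operatorname{vol}(B)}
\le\frac{2V_{p-1}}{\varrho V_p}\,\|z-z'\| .
$$
Now
$$
\frac{V_{p-1}}{V_p}=\frac{\Gamma(\frac p2+1)}{\sqrt\pi\,\Gamma(\frac{p+1}2)},
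\qquad
\E\chi_{p+2}^{-1}=\frac{\Gamma(\frac{p+1}2)}{\sqrt2\,\Gamma(\frac p2+1)} .
$$
The mean of the bound is thus $\sqrt{2\beta/\pi}\,\|z-z'\|$, which proves (ii).

For (iii), tile $\R^p$ by cubes of side $\varrho/\sqrt p$. The cubes meeting $B$ lie
in $B(z,2\varrho)$. Their number is at most
$2^pV_pp^{p/2}\le(2\sqrt{2\pi\mathrm e})^p<9^p$, and they can be listed one
coordinate at a time. Generate the points of a cube in order of time, only when they
are requested, and store them in a search tree indexed by the cubes. To find $T(z)$,
merge the streams of the listed cubes until a point falls in $B$. Each point does so
with probability at least $2^{-p}$, so at most $2^p$ points are tested on average.
\end{proof}

\begin{algo}[Localized list of pairs]\label{alg:table}
The input is $A$ and a number $\tau\in(0,1]$. The \emph{scales} are the numbers
$\rho=2^{-j}$ in $[\tau,1]$. All pairs start with weight zero.
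\begin{enumerate}
\item In each of $N$ independent rounds, draw a sketch \eqref{eq:sketch}, and do the
following for each scale $\rho$.
\begin{itemize}
\item Draw a map $T$ from Lemma~\ref{lem:round} with
$\beta=\beta_\rho=1/(64q\rho^2)$.
\item Group the rows into cells according to the value of $T(z_r)$, and choose a
uniformly random \emph{hub} in each cell.
\item For each row $r$ with hub $t\ne r$, add $d_{rt}^2/(mN\rho^2)$ to the weight of
$(r,t)$.
\end{itemize}
\item Let $W$ be the total weight. If $W>1400\,q\ln m$, start over. Otherwise return
the weights divided by $W$ as $\widehat w$. (If $W=0$, return any single pair.)
\end{enumerate}
\end{algo}

We analyze the algorithm for every $\tau$, since larger values are useful under
noise. Put
$$
P_\tau(v)=\sum_{r\ne s}v_{rs}\min\{1,d_{rs}^2/\tau^2\}\,P_{rs}.
$$

\begin{lemma}\label{lem:table}
Each attempt in Algorithm~\ref{alg:table} is accepted with probability at least
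$1/2$. With probability at least $1-1/m$ the output has $W>0$ and
\begin{equation}\label{eq:table}
P_\tau(v)\preceq64\,W\,P(\widehat w)\qquad\text{for every balanced }v .
\end{equation}
\end{lemma}

\begin{proof}
We first bound the total weight. Fix a round and a scale, condition on the sketch,
and let $t(r)$ be the hub of row $r$. Let $J$ be uniform and independent of everything
else. By Lemma~\ref{lem:round}(i), the pair $(J,T(z_J))$ has the law of
$(J,Y_{\beta_\rho})$. Let $\widehat z(y)=\E[z_J\mid Y_{\beta_\rho}=y]$, and let
$\bar z_r$ be the mean of the sketch over the cell of $r$. Given $T$, the vector
$\widehat z(T(z_r))$ is constant on each cell, and the mean is the best constant
approximation. Hence
$$
\E\|z_J-z_{t(J)}\|^2=2\,\E\|z_J-\bar z_J\|^2
\le2\,\E\|z_J-\widehat z(T(z_J))\|^2=2\mmse(\beta_\rho).
$$
Let $\widetilde W$ be the total weight computed with $\|z_r-z_t\|^2$ in place of
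$d_{rt}^2$. The intervals $(\beta_\rho/4,\beta_\rho]$ are disjoint and $\mmse$ is
nonincreasing. So \eqref{eq:immse} gives
$\sum_\rho\beta_\rho\mmse(\beta_\rho)\le\frac83\ln m$ for almost every sketch. Since
$\rho^{-2}=64q\beta_\rho$,
$$
\E\widetilde W\le2\cdot64q\cdot\tfrac83\ln m<350\,q\ln m .
$$
Thus $\widetilde W>1400\,q\ln m$ with probability at most $1/4$. By
Lemma~\ref{lem:sketch}, $W>\widetilde W$ with probability at most
$N\binom m2m^{-6}\le5m^{-3}<1/4$, where we used $N\le10m$ and $m\ge3$. This proves
the first claim.

Next fix $r\ne s$. Let $\rho$ be the scale with
$\max\{d_{rs},\tau\}\le\rho<2\max\{d_{rs},\tau\}$. By Lemmas~\ref{lem:sketch}
and~\ref{lem:round}(ii), in a given round the two rows lie in different cells at this
scale with probability at most $\sqrt{q\beta_\rho}\cdot4d_{rs}\le1/2$. By Hoeffding's
inequality they share a cell in at least $N/4$ rounds, except with probability
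$\exp(-N/8)\le m^{-3}$. In one attempt this therefore holds for all pairs, except
with probability $1/(2m)$. Conditioning on acceptance at most doubles the failure
probability.

Assume that this event occurs. Some cell then has two rows, so $W>0$. Define
$$
M_r=\frac1N\sum_{\text{rounds}}\ \sum_{\text{scales }\rho}
\rho^{-2}(\Pi_r-\Pi_{t(r)})^2\ \succeq0 .
$$
Lemma~\ref{lem:quot} shows that $\frac1m\sum_rM_r=W\,P(\widehat w)$. Whenever $r$ and
$s$ have the same hub $t$ at the scale $\rho$ chosen above,
$$
\min\Big\{1,\frac{d_{rs}^2}{\tau^2}\Big\}P_{rs}
=\frac{(\Pi_r-\Pi_s)^2}{\max\{d_{rs},\tau\}^2}
\preceq\frac8{\rho^2}\big[(\Pi_r-\Pi_t)^2+(\Pi_s-\Pi_t)^2\big].
$$
Here we used $(X-Y)^2\preceq2X^2+2Y^2$ for Hermitian $X$ and $Y$. Summing over at
least $N/4$ rounds bounds the left side by $32(M_r+M_s)$. Averaging over a balanced
law gives \eqref{eq:table}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
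If $\tau\le\sqrt{1-\Delta^2}$, then $P_\tau(v)=P(v)$. The output has
$W\le1400\,q\ln m=O(\ln^2m/\ln n)$. So \eqref{eq:table} is the required form of
\eqref{eq:dom}, and \eqref{eq:main} follows as before. The expected number of
attempts is at most two. Each has $O(\log m)$ rounds and $O(\log(2/\tau))$ scales.
At one scale, rounding and sorting cost $mn(\log m)^{O(1)}$ operations in expectation
because $9^p\le9n$, and the weights cost $O(mn)$.
\end{proof}

\section{Noisy Systems}\label{sec:noise}

Suppose now that $b=Ax+\eta$. A pair of nearly parallel rows amplifies the noise, and
the parameter $\tau$ controls how often such pairs are used. Let $\gamma_\tau^*$ be
the maximum of $\lmin(P_\tau(v))$ over balanced $v$. It is at least the rate of every
balanced law supported on pairs with $d_{rs}\ge\tau$.

\begin{theorem}\label{thm:noise}
Let $0<\tau\le1$, and let $\widehat w$ be an output of Algorithm~\ref{alg:table} for
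which \eqref{eq:table} holds. Then the two-subspace method with law $\widehat w$ and
data $b=Ax+\eta$ satisfies
$$
\E\|x-x_k\|^2\le\Big(1-\frac{\gamma_\tau^*}{64W}\Big)^k\|x-x_0\|^2
+\frac{342\,\|\eta\|_\infty^2}{\tau^2\gamma_\tau^*}.
$$
\end{theorem}

\begin{proof}
Let $A_{rs}$ consist of the two selected rows. Then
$$
e_k=(I-P_{rs})e_{k-1}-A_{rs}^\dagger(\eta_r,\eta_s)^{\mathsf T},
$$
and the two terms are orthogonal. The least eigenvalue of $A_{rs}A_{rs}^*$ is
$1-|a_r^*a_s|\ge d_{rs}^2/2$. So the second term has squared norm at most
$4\|\eta\|_\infty^2/d_{rs}^2$. By the definition of the weights,
$$
\sum_{r\ne s}\frac{\widehat w_{rs}}{d_{rs}^2}\le\frac1W\sum_\rho\rho^{-2}
\le\frac4{3W\tau^2}.
$$
With \eqref{eq:table} this gives
$$
\E\|e_k\|^2\le\Big(1-\frac{\gamma_\tau^*}{64W}\Big)\E\|e_{k-1}\|^2
+\frac{16\|\eta\|_\infty^2}{3W\tau^2}.
$$
Iterating and summing the geometric series finishes the proof.
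\end{proof}

Decreasing $\tau$ increases $\gamma_\tau^*$ and decreases $\tau^2\gamma_\tau^*$, so
the bound trades accuracy for speed. To calibrate it, let
$\Sigma_S=|S|^{-1}\sum_{r\in S}\Pi_r$ for a set $S$ of rows. Expanding the square
gives
\begin{equation}\label{eq:sigma}
\frac1{|S|^2}\sum_{r,s\in S}(\Pi_r-\Pi_s)^2=2(\Sigma_S-\Sigma_S^2),
\end{equation}
which is the two-row case of the volume sampling formula~\cite[Lemma 2.2]{XXZ}. When
$S$ contains all rows, the eigenvalues of $\Sigma_S$ lie in $[1/R,1-1/R]$ and
$R\ge2$. For $\tau=\sqrt{1-\delta^2}$ the choice $v=u$ therefore shows that
$\tau^2\gamma_\tau^*\ge1/R$. The error threshold is then
$O(\sqrt R\,\|\eta\|_\infty)$, as for the one-row method~\cite{Ne} and for volume
sampling~\cite{XXZ}.

\section{Further improvements}\label{sec:mods}

The first inequality in \eqref{eq:haj} holds for each pair separately. The competitor
therefore need not be balanced, and it need not even be random. For a positive
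probability vector $\nu$, let $w^\nu$ be the law \eqref{eq:wgen} with
$z_r=\Pi_r/\sqrt2$, and put $\Lambda=H(\nu)/\ln2\le\log_2m$.

\begin{theorem}\label{thm:any}
Let $Ax=b$ and $\kappa\ge1$.
\begin{enumerate}
\item[(a)] If $f_r(v)\le\kappa\nu(r)$ for all $r$, then
$P(v)\preceq\kappa\Lambda P(w^\nu)$.
\item[(b)] There is a starting point $x_0\ne x$ with the following property. Every
sequence of $K$ two-row projections in which each row $r$ occurs at most
$2\kappa K\nu(r)$ times ends at a point $x_K$ with
$$
\|x-x_K\|\ge\Big(1-\sqrt{\kappa K\Lambda\gamma(w^\nu)}\Big)\|x-x_0\| .
$$
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), Lemma~\ref{lem:main} gives
$e^*P(v)e\le\sum_rf_r(v)\phi_r\le\kappa\Lambda\,e^*P(w^\nu)e$.

For (b), let $e_0$ be a unit eigenvector for the least eigenvalue of $P(w^\nu)$. Let
$P_1,\dots,P_K$ be the projectors used. We have
$$
e_0-e_k=(I-P_k)(e_0-e_{k-1})+P_ke_0,
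$$
and the two terms are orthogonal. By induction, and then by Lemma~\ref{lem:main}
with $e=e_0$,
$$
\|e_0-e_K\|^2\le\sum_{k=1}^K\|P_ke_0\|^2\le\kappa K\sum_r\nu(r)\phi_r
\le\kappa K\Lambda\gamma(w^\nu).
$$
The triangle inequality completes the proof.
\end{proof}

For uniform $\nu$, the localized law halves the root mean square error in
$O(1/\gamma(w))$ steps. By (b), any schedule that uses the rows equally often needs at
least $1/(4\gamma(w)\log_2m)$ steps to halve the error in the worst case. This is
true even if the schedule is chosen with knowledge of $x$.

We now show that the logarithm cannot be improved. Part (a) below concerns the
semidefinite order. Part (b) concerns the rate itself, for laws that are built from
approximate angles.

\begin{theorem}\label{thm:sharp}
Let $m=2^L$.
\begin{enumerate}
\item[(a)] Let $L\ge2$ and $c>1/L$. There is a matrix with $m$ rows for which no pair
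law $v'$ satisfies $P(v')\succeq cP(v)$ for all balanced $v$.
\item[(b)] Let $L\ge3$, $c>1/(L-1)$ and $\alpha>1$. There are $L-1$ matrices with $m$
rows, whose distances $d_{rs}$ agree up to a factor $\alpha$, such that every pair law
$v'$ has $\gamma(v')<c\gamma^*$ on at least one of them.
\end{enumerate}
All of these matrices satisfy the assumptions of Theorem~\ref{thm:main}.
\end{theorem}

By Lemma~\ref{lem:main}, a single localized law has rate at least
$(1-o(1))\gamma^*/L$ on all the matrices in (b) as $\alpha\to1$.

\begin{proof}
Index the rows by $\omega\in\{-1,1\}^L$ and number the coordinates from zero. The
\emph{level} of a pair $(\omega,\omega')$ is the first $j$ with
$\omega_j\ne\omega_j'$. Let $v_j$ be the balanced law that chooses $\omega$ uniformly
and flips its $j$th sign. For real nonparallel vectors $a,a'$ of equal length, the
projector onto their span is
\begin{equation}\label{eq:pm}
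\frac{(a+a')(a+a')^{\mathsf T}}{\|a+a'\|^2}+\frac{(a-a')(a-a')^{\mathsf T}}{\|a-a'\|^2}.
\end{equation}
All limits below are taken as $\varepsilon\to0$ with $L$ fixed.

(a) Take the rows to be the normalizations of
\begin{equation}\label{eq:cube}
(1,\ \varepsilon\omega_1,\ \varepsilon^2\omega_2,\ \dots,\ \varepsilon^L\omega_L).
\end{equation}
The columns are orthogonal, and no two rows are parallel. By \eqref{eq:pm}, the
projector of a pair of level $j$ tends to the projector onto coordinates $0$ and $j$.
If $v'$ gives mass $\mu_j$ to level $j$, then
\begin{equation}\label{eq:diag}
P(v')=\operatorname{diag}(1,\mu_1,\dots,\mu_L)+o(1),
\end{equation}
uniformly in $v'$. Some $\mu_j$ is at most $1/L$, while the $j$th diagonal entry of
$P(v_j)$ tends to $1$. This proves (a).

(b) For $2\le i\le L$, form $A^{(i)}$ by appending the coordinate
$\varepsilon^{i+1}\omega_1\omega_i$ to \eqref{eq:cube} before normalizing. The columns
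are again orthogonal. In each $A^{(i)}$ a pair of level $j$ has distance
$(2+o(1))\varepsilon^j$. So the distances agree up to a factor $\alpha$ for small
$\varepsilon$.

Consider the last diagonal entry of \eqref{eq:pm} for $A^{(i)}$. If the two rows have
the same last coordinate, this entry is at most $\varepsilon^{2i+2}$. Otherwise their
level $j$ is at most $i$, and the entry is at most $\varepsilon^{2+2(i-j)}$. It is
thus at most $\varepsilon^2$ at level $i$ and at most $\varepsilon^4$ at the other
levels. Any law $v'$ has $\mu_i\le1/(L-1)$ for some $i\ge2$. On that matrix
$$
\gamma(v')\le\frac{\varepsilon^2}{L-1}+\varepsilon^4 .
$$
On the same matrix consider the balanced law
$v=(1-\varepsilon)v_i+\frac\varepsilon L\sum_jv_j$. It is invariant under multiplying
both indices by a fixed sign vector $\omega$. Hence $P(v)$ commutes with all the
matrices $\operatorname{diag}(1,\omega_1,\dots,\omega_L,\omega_1\omega_i)$, and so it
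is diagonal. By \eqref{eq:pm}, for small $\varepsilon$ its diagonal entries
$0,\dots,L$ are at least $\varepsilon/(2L)$. Its last entry is at least
$(1-\varepsilon)\varepsilon^2/(1+\varepsilon^2)$. Therefore
$\gamma^*\ge(1-o(1))\varepsilon^2$, which proves (b).
\end{proof}

\section{Examples}\label{sec:examples}

Any balanced law gives a lower bound on $\gamma^*$, and the algorithm does not need
to know that law. For instance, partition the rows into sets $S$ of size at least
two, and let $\delta_S$ be the least coherence within $S$. Pair a uniform row with a
uniform partner from its own set. Lemma~\ref{lem:quot} and \eqref{eq:sigma} give
$$
\gamma^*\ge\lmin\Big(\sum_S\frac{|S|}m\cdot\frac{2(\Sigma_S-\Sigma_S^2)}{1-\delta_S^2}\Big).
$$
In this way Theorem~\ref{thm:main} replaces the global parameter $\delta$ by local
ones, for all partitions simultaneously. In the two examples below we count the
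iterations needed to reduce the expected squared error by a constant factor from the
worst starting point. The lower bounds come from \eqref{eq:GR}, so they apply to the
methods themselves.

\subsection{Nested clusters}
Consider the rows \eqref{eq:cube}, with $m=2^L$ and $L\ge2$. The uniform law gives
mass $2^{L-j}/(m-1)$ to level $j$. The mass that volume sampling gives to level $L$
tends to zero. By \eqref{eq:diag}, as $\varepsilon\to0$,
$$
\gamma^*\to\frac1L,\qquad\gamma(u)\to\frac1{m-1},\qquad
\gamma(\text{volume sampling})\to0 .
$$
The localized law needs $O(\log^2m)$ iterations, uniform pairs need $\Omega(m)$, and
the number for volume sampling is unbounded. This is close to the largest possible
gap. Indeed $\gamma^*\le(m-1)\gamma(u)$ for every matrix, because a balanced law has
$v_{rs}+v_{sr}\le2/m$.

\subsection{Bunched samples of a bandlimited function}
Let $n=2h$ be large, and let $a(t)=n^{-1/2}(\exp(2\pi\mathrm ikt))_{k=0}^{n-1}$. We
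sample a trigonometric polynomial at the $m=3h$ points
$$
t=j/h+l\,n^{-3},\qquad 0\le j<h,\quad l\in\{0,1,2\}.
$$
The vectors $a(j/h)$ are orthonormal and span a space $V$ of dimension $h$. Each row
is within $O(n^{-2})$ of one of them, so $\delta=O(n^{-2})$. Let $Q_j$ project onto
the span of $a(j/h)$ and the derivative $a'(j/h)$. The angle between these two vectors
is bounded away from zero, $\|a'\|\asymp n$, and $\|a''\|=O(n^2)$. By Taylor's
formula, two rows of the $j$th bunch have $d_{rs}\asymp n^{-2}$ and
$P_{rs}=Q_j+O(n^{-2})$ in the spectral norm.

Put $\zeta_k=(k-\frac{n-1}2)\sqrt{12/(n^2-1)}$. The range of $Q_j$ has the orthonormal
basis $a(j/h)$, $\operatorname{diag}(\zeta)a(j/h)$. So the $(k,k')$ entry of
$Q=h^{-1}\sum_jQ_j$ is $(1+\zeta_k\zeta_{k'})/n$ if $k\equiv k'\pmod h$, and is zero
otherwise. Thus $nQ$ splits into $2\times2$ blocks. Each has determinant
$(\zeta_{k+h}-\zeta_k)^2\ge3$, and has trace at most $8$ because $\zeta_k^2\le3$.
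Pairing within bunches is balanced, and so
$$
\gamma^*\ge\frac3{8n}-O(n^{-2}).
$$

On the other hand, the compression of $Q$ to $V^\perp$ has trace at most one. There is
therefore a unit vector $e\perp V$ with $e^*Qe\le1/h$. For rows in different bunches,
$\|P_{rs}e\|^2=O(n^{-4})$. A uniform pair lies in one bunch with probability at most
$1/h$, and a volume-sampled pair does so with probability $O(n^{-5})$. It follows that
$$
\gamma(u)=O(n^{-2}),\qquad\gamma(\text{volume sampling})=O(n^{-4}).
$$
Uniform pairs need $\Omega(n^2)$ iterations, and volume sampling needs $\Omega(n^4)$.
Theorem~\ref{thm:fast} with $\tau\asymp n^{-2}$ gives $O(n\log n)$ iterations.
Including the construction of the list, the cost is $n^2(\log n)^{O(1)}$ operations,
compared with $\Omega(n^3)$ for uniform pairs.

\section{Discussion}\label{sec:discuss}

The projection step of Needell and Ward can exploit clusters of rows at every scale,
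provided that rows of one cluster are paired often enough. Theorem~\ref{thm:main}
shows that the angles alone determine a suitable frequency for each pair, up to the
factor $\log_2m$. Theorem~\ref{thm:sharp} shows that this factor is unavoidable. The
gain comes from the new pair law, and we claim no new bound for uniform pairs. By
Section~\ref{sec:examples}, no such bound could give the same gain.

\subsection{Future Work}
The constants in Algorithm~\ref{alg:table} are large and were chosen to keep the proof
short. We have not tested it numerically. We do not know whether the loss $O(\log m)$
can be reached in nearly linear time when $m$ is superpolynomial in $n$. It would also
be interesting to find a comparable law for blocks of three or more rows, where
Lemma~\ref{lem:quot} has to be replaced by a higher-order difference.

\end{document}
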